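# Multiple Testing with Arbitrary Prior Knowledge: From Bayesian Recovery to Frequentist FDR Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior distribution can express any belief about where signals lie, but posterior error guarantees need not survive when the belief is wrong. We ask how much of the prior's value remains if the false discovery rate (FDR) must be controlled under every configuration of signals. We assume that the null law is known exactly, as with independent uniform null p-values or Gaussian statistics with known covariance. For any prior and any rejection rule, we construct a filter that either returns the rule's output or abstains, and that controls the FDR in finite samples in several layers of possibly overlapping groups. Under the prior, the filter rarely abstains provided that the rule approximately recovers the signals, the signals rarely have large p-values, and overlap and dependence are local. When the number of signals is known up to a constant factor, the bound involves neither the number of hypotheses nor the complexity of the prior. Its dependence on the recovery risk is sharp. For independent p-values with $s$ signals of a common nonincreasing density, we determine exactly which structured problems can be solved consistently under this FDR requirement. For Gaussian signals of mean $\mu>0$, they are the problems that can be solved without it and satisfy $\mu^2\log(2s)\to\infty$. The analogous statement for exact recovery with familywise error control is false.

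## 1. Introduction

Prior knowledge enters multiple testing in two ways. In the frequentist approach, it tunes a procedure whose false discovery rate [5] is controlled whether or not the knowledge is correct. The p-filter of Ramdas, Barber, Wainwright and Jordan [13], which extends [4], unifies many such procedures through weights, layers of groups and null-proportion estimates. In the Bayesian approach, knowledge takes the form of a joint distribution for the signals. This is much more expressive, since the signals may be believed to form a path, a subtree, a submatrix or a codeword. However, the error guarantee then depends on the prior.

The theory in [13] shows that certain forms of knowledge are safe to use. It leaves open how much power a safe procedure can draw from them, or from any other form. We address the following question.

> If a prior is informative enough to locate nearly all the signals, can they be located by a procedure that controls the FDR even when the prior is wrong?

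We show that they can, for every prior, when the null law is known, dependence is local and a condition on signal strength holds. The bound is nonasymptotic and applies even to a single signal. Uncertainty about the order of magnitude of the number of signals costs a logarithmic factor. For independent p-values with a fixed number of signals and a common nonincreasing density, our condition on signal strength is also necessary, and it does not depend on the structure of the signals.

**Organization.** Section 2 gives an example and summarizes our contributions. Section 3 defines the procedure and states the results. Section 4 presents three lemmas, from which the theorems are derived in Section 5. Sections 6 and 7 prove the lemmas and the impossibility results. Section 8 discusses further related work and limitations.

## 2. An example, and our contributions

Arrange independent p-values in $B$ rows of length $s$. Suppose we believe that one row, chosen at random, consists of signals that are uniform on $[0,\varepsilon]$. Call a row *full* if all its entries are at most $\varepsilon$, and set $\gamma=B\varepsilon^s$. If $\gamma$ is small, the true row is usually the only full one, and its posterior probability is then exactly one.

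This certainty is not a frequentist guarantee, because the global null produces a full row with probability about $\gamma$. It is also fragile. If $\varepsilon\ll\gamma$ and a single signal is replaced by a large p-value, the true row is lost among about $s\gamma/\varepsilon$ rows that each lack one entry.

Nevertheless, this damaged data set tells us how far to trust the discovery. Redrawing the missing entry of any one of these rows from the null would complete it with probability $\varepsilon$. The expected number of completions is therefore about $s\gamma$. We treat this as an estimate of the number of false discoveries. Dividing by the $s$ discoveries gives $\gamma$, the correct frequentist error.

Our procedure performs this *swap* for an arbitrary prior. It removes the evidence for one discovery, and counts how often redrawing one group from the null creates a discovery that is at least as convincing.

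### Our contributions

1. **A transfer theorem for every prior.** For a known null law, the swap filter controls the weighted FDR in every layer, while retaining the internal consistency of the rule it is applied to. We bound its probability of abstaining by the rule's Bayes risk and explicit terms for signal strength and local dependence (Theorem 1).

2. **A characterization for every structure.** For independent p-values with $s$ signals of a common nonincreasing density, there are only two obstacles to consistent testing with FDR control. Either the signals cannot be located even when the structure is trusted, or they could not be confirmed even if their location were given (Theorem 2).

3. **Limits of transfer.** The dependence on the Bayes risk cannot be improved, the dependence term cannot be dropped, and familywise error control admits no such transfer (Proposition 1).

## 3. FDR control with an arbitrary prior

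### 3.1 Distributional assumptions

The data $X=(X_1,\dots,X_n)$ have a known law $\nu$ under the global null. A *configuration* $\theta$ consists of a null set $\mathcal H_0\subseteq[n]$ and a density $\ell_\theta$ with respect to $\nu$ that does not depend on the coordinates in $\mathcal H_0$. Nothing else is assumed about $\ell_\theta$.

As in [13], there are $M$ layers. Each consists of finitely many groups $A_g\subseteq[n]$, which may overlap and need not cover $[n]$, with penalty weights $u_g>0$. A group is null if $A_g\subseteq\mathcal H_0$. We omit the layer index when discussing one layer.

Let $S=S_\theta$ be the set of non-null groups, and write $u(R)=\sum_{g\in R}u_g$. With $0/0=0$, define
$$
\mathrm{FDP}=\frac{u(R\setminus S)}{u(R)},\qquad
\mathrm{FNP}=\frac{u(S\setminus R)}{u(S)},\qquad
\operatorname{err}(R,S)=\max\{\mathrm{FDP},\mathrm{FNP}\}.
$$
The expectations of the first two quantities are the FDR and the FNR.

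Let $K_g(x,\cdot)$ be the kernel that redraws $x_{A_g}$ from its conditional law under $\nu$ given the other coordinates. The measure $\nu(dx)K_g(x,dy)$ is symmetric in $x$ and $y$. Each group has a p-value $P_g(x)$ that is uniform under $K_g(y,\cdot)$ for every $y$.

Two groups $g,h$ of a layer are *separated* if they are disjoint, neither $P_g$ nor the law of the block drawn by $K_g$ depends on $x_{A_h}$, and the same holds with $g$ and $h$ exchanged. Otherwise they are *neighbors*. In particular, each group is its own neighbor. Set
$$
\Delta=\max_g\ u(\{h: h\text{ is a neighbor of }g\}).
$$

Two settings are of particular interest.

* **Independent null p-values.** Here $\nu$ is uniform on $[0,1]^n$, and the non-null p-values may have any joint density. Any exact combination of $X_{A_g}$, such as that of Simes or Fisher, can serve as $P_g$. Disjoint groups are separated.

* **Gaussian statistics.** Let $Z\sim N(\mu,\Sigma)$ with $\Sigma$ known and invertible, and test $\mu_i=0$. Take $X=\Sigma^{-1}Z$, so that $\ell_\theta(x)\propto e^{\mu^\top x}$. Under $\nu$, the vector $Z_{A_g}$ is independent of the coordinates of $X$ outside $A_g$. Hence any exact one- or two-sided p-value computed from $Z_{A_g}$ can serve as $P_g$. Groups are separated when $\Sigma_{A_g,A_h}=0$.

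We call a layer *monotone* for a prior if $\nu$ is uniform, the groups are singletons with $P_g=X_g$, and the densities $\ell_\theta$ drawn by the prior are coordinatewise nonincreasing.

### 3.2 Specifying the swap filter

Let $\Pi$ be a prior on configurations, with $\ell_\theta(x)$ jointly measurable. Define
$$
L(x)=\int \ell_\theta(x)\,\Pi(d\theta),\qquad
L_g(x)=\int \mathbf 1\{g\in S_\theta\}\,\ell_\theta(x)\,\Pi(d\theta).
$$
The posterior probability that $g$ is non-null is $\pi_g=L_g/L$. We compare discoveries through the *unnormalized* scores $L_g$, a choice that is essential to the proof.

Fix $\lambda\in(0,1)$. Following Storey, Taylor and Siegmund [16], set $\phi_g=\mathbf 1\{P_g>\lambda\}/(1-\lambda)$. For a data set $y$ and a score $a$, let
$$
N(y,a)=\sum_h u_h\,\phi_h(y)\,K_h\big(y,\{x':P_h(x')\le\lambda,\ L_h(x')\ge a\}\big). \tag{1}
$$
Up to the weights, this is the estimator of Luo, Fithian and Lei [12] for the number of false discoveries at threshold $a$. We evaluate it after removing the evidence for $g$, at the score that $g$ had before the removal. For a budget $t>0$, the *certificate* of $g$ is
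$$
c_g(x)=\mathbf 1\{P_g(x)\le\lambda\}\int K_g(x,dy)\,\phi_g(y)\,\mathbf 1\{N(y,L_g(x))\le t\}\ \in[0,1]. \tag{2}
$$

The budget should be proportional to the total weight of the signals, so we stratify by that weight. Let $\mathcal J$ be the set of integers $j$ for which $u(S)\in[2^j,2^{j+1})$ has positive prior probability, and let $J=\max\{|\mathcal J|,1\}$. Let $\Pi_j$ be the prior conditioned on this event. For a target level $\alpha\in(0,1)$, let $c^j_g$ be the certificate (2) computed with the prior $\Pi_j$ and the budget
$$
t_j=\frac{\alpha 2^j}{4J}.
$$

Now take any *base rule*, meaning a measurable map from the data to rejection sets $R^{(1)},\dots,R^{(M)}$. A layer with rejection set $R$ *passes* if $R=\emptyset$, or if some $j\in\mathcal J$ satisfies
$$
u(R)\ge 2^{j-1}\quad\text{and}\quad\sum_{g\in R}u_g\big(1-c_g^j(X)\big)\le\frac{\alpha}{2}\,u(R). \tag{3}
$$

**The swap filter returns the output of the base rule if every layer passes, and otherwise rejects nothing.**

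Each layer may use its own $\alpha$ and $\lambda$. The filter is deterministic. It obeys every constraint that is obeyed by the base rule and by the empty decision, such as internal consistency across layers or connectedness of the rejected set.

### 3.3 Theoretical guarantees

Unsubscripted probabilities and expectations refer to $\theta\sim\Pi$ and $X\sim\ell_\theta\,d\nu$. For each layer, define
$$
\rho=\mathbb E\operatorname{err}(R,S),\qquad
b=\sup_{\theta,\ g\in S_\theta}\frac{\Pr_\theta\{P_g>\lambda\}}{1-\lambda},\qquad
\kappa=\frac{\lambda\Delta}{1-\lambda}\ \mathbb E\,\frac{\mathbf 1\{S\ne\emptyset\}}{u(S)},
$$
where the supremum is over a set of configurations of prior probability one. Thus $\rho$ is the Bayes risk of the base rule, $b$ measures how often a signal looks null, and $\kappa$ compares one neighborhood with the whole signal set.

**Theorem 1.** *In the setting of Section 3.1, the following hold for every prior and every base rule.*

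*(a) Under every configuration, the swap filter has $\mathrm{FDR}^{(m)}\le\alpha_m$ in each layer $m$.*

*(b) Under the prior, its output differs from that of the base rule with probability at most*
$$
C\sum_{m=1}^M J_m\left(\frac{\rho_m+\kappa_m}{\alpha_m}+\frac{b_m}{\alpha_m^2}\right),
$$
*where $C$ is a universal constant.*

*(c) In a monotone layer, the term $b_m/\alpha_m^2$ may be replaced by $b_m/\alpha_m$.*

No stationarity, mixing, smoothness or entropy condition is placed on $\Pi$. The factor $J$ is bounded when $u(S)$ is known up to a constant factor. With $G$ groups of unit weight, it never exceeds $1+\log_2G$.

We next give a converse. Consider independent p-values and a single layer of singletons with unit weights. Let $f$ be a nonincreasing density on $[0,1]$ with distribution function $F$. A set $S$ of size $s$ determines the configuration with density $\prod_{i\in S}f(x_i)$.

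Let $\mathcal P$ be a nonempty closed convex set of priors on sets of size $s$. A single prior gives a Bayesian problem. All priors on a class $\mathcal K$ of sets give the minimax problem for $\mathcal K$. Taking infima over randomized procedures, define
$$
\mathfrak B=\inf_R\ \sup_{\Pi\in\mathcal P}\big(\mathrm{FDR}_\Pi+\mathrm{FNR}_\Pi\big),\qquad
\mathfrak F=\inf_R\Big(\sup_{\text{all }\theta}\mathrm{FDR}_\theta+\sup_{\Pi\in\mathcal P}\mathrm{FNR}_\Pi\Big).
$$
The first risk trusts the prior knowledge. The second uses it only to measure power. Finally, let
$$
\psi(f,s)=\min\left\{1,\ \inf_{0<\lambda<1}\left(\frac{1-F(\lambda)}{1-\lambda}+\frac{\lambda}{(1-\lambda)s}\right)\right\},
$$
which depends on neither $n$ nor $\mathcal P$.

**Theorem 2.** *In this independent model, there is a universal constant $C'$ such that for all $n,s,f$ and $\mathcal P$,*
$$
\max\{\mathfrak B,\ \psi/54\}\ \le\ \mathfrak F\ \le\ C'\sqrt{\mathfrak B+\psi}.
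$$
*Along any sequence of such problems, therefore, $\mathfrak F\to0$ if and only if $\mathfrak B\to0$ and $\psi\to0$. For one-sided p-values from $N(\mu,1)$ signals with $\mu>0$, the condition $\psi\to0$ is equivalent to $\mu^2\log(2s)\to\infty$.*

**Special cases.** If $\mathcal K$ contains one set, then $\mathfrak B=0$. Hence $\psi\to0$ is exactly the condition for confirming signals whose location has been correctly specified in advance.

For a general class, Theorem 2 turns any threshold for approximate support recovery in this model into a threshold for testing with FDR control under all configurations, whenever $\psi\to0$. The signal strength is unchanged, so sharp constants in the threshold carry over.

As a simple illustration, consider Gaussian signals and the rule that selects the set in $\mathcal K$ with the largest sum. A competitor missing $d$ of the signals beats the truth with probability at most $e^{-d\mu^2/4}$. A union bound gives
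$$
\mathfrak B\le \frac{8(1+\log|\mathcal K|)}{s\mu^2}.
$$
Thus any fixed $\mu>0$ suffices when $s\to\infty$ and $\log|\mathcal K|=o(s)$, however large $n$ is. Without structural knowledge, the boundary for sparse signals lies at $\mu^2\approx2\log(n/s)$ [1].

**Proposition 1.** *The following examples have one layer of singletons with unit weights, and $J=1$.*

*(a) Let $s\ge1$, $\alpha\le1/8$ and $0<\rho_0\le4\alpha$. There is a problem as in Theorem 2, with a single prior, for which $\rho\le\rho_0$, $b=0$ and $\kappa$ is arbitrarily small, but every procedure with FDR at most $\alpha$ under all configurations has $\mathrm{FNR}\ge\rho_0/(8\alpha)$.*

*(b) Let $\alpha\le1/4$. There is a problem with a dependent null law for which $\rho=b=0$ and $\kappa\le4\alpha$, but every such procedure has $\mathrm{FNR}\ge1/2$.*

*(c) Fix $\alpha$. There is a sequence of independent problems in which $S$ can be recovered exactly with prior probability tending to one, and Bonferroni's test restricted to $S$ would reject all of $S$. Yet every procedure with familywise error rate at most $\alpha$ under all configurations has $\Pr\{R\supseteq S\}\le e\alpha+o(1)$.*

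Part (a) shows that the term $\rho/\alpha$ in Theorem 1 has the right order. Taking $\alpha=\sqrt{\rho_0}$ gives $\mathfrak F\ge\sqrt{\rho_0}/8$ with $\mathfrak B\le2\rho_0$ and $\psi$ arbitrarily small. The square root in Theorem 2 is therefore also necessary.

## 4. Three lemmas

The first two lemmas concern one layer and the certificates (2), for an arbitrary prior and budget.

### 4.1 A super-uniformity lemma for certificates

**Lemma 1.** *Under every configuration $\theta$,*
$$
\sum_{g\notin S_\theta}u_g\,\mathbb E_\theta\, c_g(X)\le t .
$$

The bound holds in total over the null groups, as in the definition of compound p-values and e-values [9]. Its proof uses no property of the scores.

### 4.2 A comparison lemma for swapped data

For $q>0$, let
$$
V(q)=\mathbb E\sum_{h\notin S}u_h\,\mathbf 1\{\pi_h(X)\ge q\,(1-\pi_h(X))\}.
$$
This is the expected weight of false discoveries, under the prior, when we reject at posterior odds $q$. Also let
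$$
e_0=\lambda b\,\mathbb E u(S)+\frac{\lambda\Delta}{1-\lambda}.
$$

**Lemma 2.** *Fix $q\in(0,1]$, and let $D=\{g:\pi_g(X)\ge q,\ P_g(X)\le\lambda\}$.*

*(a) In a monotone layer, there is a random variable $T\ge0$ with $\mathbb ET\le V(q)+e_0$ such that, on the event $\{T\le t\}$, we have $c_g(X)=1$ for all $g\in D$.*

*(b) In any layer, there are random variables $T,W\ge0$ with*
$$
\mathbb ET\le V(q/2)+e_0,\qquad \mathbb EW\le\frac{2\lambda b}{q}\,\mathbb E[u(S)^2],
$$
*such that $\sum_{g\in D}u_g(1-c_g(X))\le2W/t$ on the event $\{T\le t/2\}$.*

This lemma does not require accurate recovery. Part (a) says that, apart from $e_0$, the expected budget needed to certify every discovery of posterior *probability* at least $q$ is at most the Bayesian false discovery count at posterior *odds* $q$.

The difficulty is that the swapped data may be wholly atypical under the prior, as in Section 2. The proof restores the deleted evidence while keeping the competitor's new evidence. Configurations in which the deleted group is null keep their likelihood under this operation. When the competitor is truly null, the resulting data set also has the same law as $X$. A successful competitor therefore corresponds to an ordinary Bayesian false discovery, up to an error measured by $b$.

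### 4.3 A lemma on hidden nulls

**Lemma 3.** *In the model of Theorem 2, suppose that a procedure has FDR at most $\alpha$ under all configurations, and FNR at most $\beta$ at some set $S$ of size $s$. Then $\alpha+\beta\ge\psi(f,s)/54$.*

This is a finite-sample form of the familiar fact that a uniform component of $f$ cannot be distinguished from true nulls [8].

## 5. Proofs of the theorems

For a set of groups $R$, let $r(R)$ be the vector with entries $u_g\mathbf 1\{g\in R\}/u(R)$. The functional $\|v\|_+=\sum_g\max\{v_g,0\}$ satisfies the triangle inequality, and
$$
\|r(R)-r(S)\|_+\le\operatorname{err}(R,S)=\operatorname{err}(S,R). \tag{4}
$$
Indeed, for nonempty sets both sides equal $1-u(R\cap S)/\max\{u(R),u(S)\}$, and the other cases are immediate.

### Theorem 1, statement (a)

Fix a configuration and a layer. If the layer passes through stratum $j$, then
$$
u(R\setminus S)\le\sum_{g\in R}u_g(1-c^j_g)+\sum_{g\notin S}u_gc_g^j .
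$$
By (3), the output of the filter therefore always satisfies
$$
\mathrm{FDP}\le\frac\alpha2+\sum_{j\in\mathcal J}2^{1-j}\sum_{g\notin S}u_gc^j_g .
$$
By Lemma 1, its expectation is at most $\alpha/2+\sum_j2^{1-j}t_j\le\alpha$.

### Theorem 1, statements (b) and (c)

By a union bound, it suffices to treat one layer. If $S=\emptyset$, the layer can fail only when $\operatorname{err}(R,S)=1$. Otherwise, condition on the stratum $j$ containing $u(S)$. Until the last step, all probabilities and posteriors refer to $\Pi_j$. Write $s=2^j$, $t=t_j$, $c_g=c_g^j$, and $\rho_j$ for the risk of the base rule under $\Pi_j$.

We first bound the posterior uncertainty. Let $S'$ be an independent draw from the posterior given $X$, and put
$$
H=\mathbb E\sum_gu_g\pi_g(1-\pi_g)=\mathbb E\,u(S\setminus S').
$$
We have $u(S\setminus S')\le u(S)\,\|r(S)-r(S')\|_+$ and $u(S)<2s$. The pairs $(X,S)$ and $(X,S')$ have the same law. The triangle inequality through $r(R)$, together with (4), gives
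$$
H\le4s\rho_j .
$$

Apply Lemma 2(b) with $q=1/2$. Posterior odds of at least $1/4$ mean that $\pi_h\ge1/5$, so $V(1/4)\le5H$. Hence
$$
\mathbb ET\le20s\rho_j+2bs+\frac{\lambda\Delta}{1-\lambda},\qquad \mathbb EW\le16bs^2. \tag{5}
$$
A non-null group lies outside $D$ only if $\pi_g<1/2$ or $P_g>\lambda$. Therefore
$$
\mathbb E\,u(S\setminus D)\le2H+2bs\le8s\rho_j+2bs. \tag{6}
$$

We claim that the layer passes whenever
$$
\operatorname{err}(R,S)\le\frac\alpha4,\qquad T\le\frac t2,\qquad u(S\setminus D)+\frac{2W}t\le\frac{\alpha s}8 .
$$
The first condition gives $u(R)\ge s/2$ and $u(R\setminus S)\le\alpha u(R)/4$. The other two give
$$
\sum_{g\in S}u_g(1-c_g)\le\frac{\alpha s}8\le\frac{\alpha\, u(R)}4 .
$$
Together these imply (3).

Now apply Markov's inequality to each of the three conditions, using (5), (6) and $2/t=8J/(\alpha s)$. The probability of failure is at most
$$
\frac{4\rho_j}\alpha+\frac{8J}\alpha\left(20\rho_j+2b+\frac{\lambda\Delta}{(1-\lambda)s}\right)+\frac8\alpha\,(8\rho_j+2b)+\frac{1024Jb}{\alpha^2}.
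$$
Averaging over the strata and the event $S=\emptyset$, and using $1/s\le2/u(S)$, we obtain the bound
$$
\frac J\alpha\,(228\rho+32b+16\kappa)+\frac{1024Jb}{\alpha^2}.
$$
This proves (b). In a monotone layer, Lemma 2(a) and $V(1/2)\le V(1/4)$ allow us to take $W=0$. This removes the last term and proves (c). ∎

### Theorem 2

**Lower bound.** The inequality $\mathfrak F\ge\mathfrak B$ is immediate. If a procedure has FNR at most $\beta$ under some prior, it has FNR at most $\beta$ at some set $S$. Lemma 3 then gives $\mathfrak F\ge\psi/54$.

**Upper bound.** We may assume $\mathfrak B+\psi<1$, since $\mathfrak F\le1$. Fix $\alpha\in(0,1)$ and $\Pi\in\mathcal P$. Take as base rule a minimizer of the posterior expectation of $\mathrm{FDP}+\mathrm{FNP}$, so that $\rho\le\mathfrak B$. The layer is monotone, and
$$
J=\Delta=1,\qquad b=\frac{1-F(\lambda)}{1-\lambda},\qquad \kappa=\frac{\lambda}{(1-\lambda)s}.
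$$
Apply Theorem 1 and optimize over $\lambda$. Among procedures with FDR at most $\alpha$ under all configurations, the infimum of $\mathrm{FNR}_\Pi$ is at most $(C+1)(\mathfrak B+\psi)/\alpha$.

This class of procedures is closed under randomization. Its vectors $(\mathrm{FNR}_S)_{|S|=s}$ thus form a bounded convex set in a finite-dimensional space. The minimax theorem, applied to the closure of this set and to $\mathcal P$, gives
$$
\mathfrak F\le\alpha+(C+1)(\mathfrak B+\psi)/\alpha .
$$
Letting $\alpha\downarrow\sqrt{\mathfrak B+\psi}$ proves the upper bound.

**Gaussian signals.** Write $1-\lambda=\bar\Phi(c)$, where $\bar\Phi=1-\Phi$. The two terms in $\psi$ become
$$
\frac{\bar\Phi(c+\mu)}{\bar\Phi(c)}\qquad\text{and}\qquad\frac{\Phi(c)}{s\,\bar\Phi(c)}.
$$
The normal hazard rate at $z$ lies between $z$ and $z_++1$. Hence the first term lies between $e^{-\mu(c_++\mu+1)}$ and $e^{-\mu c}$.

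Suppose that $\mu^2\log(2s)\to\infty$. Along a subsequence on which $\mu\to\infty$, take $c=-\mu/2$. Along one on which $\mu$ is bounded, we have $s\to\infty$, and we take $c=\sqrt{\log s}$. In both cases the two terms vanish, so $\psi\to0$.

Conversely, suppose that $\mu^2\log(2s)$ is bounded along a subsequence. The second term exceeds one unless $c\le\sqrt{2\log(2s)}$. For such $c$, the first term is bounded away from zero, so $\psi$ does not tend to zero. ∎

## 6. Proofs of supporting lemmas

### 6.1 Proof of Lemma 1

For each $y$, define a finite measure on pairs $(g,x)$ by
$$
\omega_y(g,dx)=u_g\,\phi_g(y)\,\mathbf 1\{P_g(x)\le\lambda\}\,K_g(y,dx).
$$
Give the pair $(g,x)$ the score $L_g(x)$. By (1), the pairs with score at least $a$ have mass $N(y,a)$. The set $\{a:N(y,a)\le t\}$ is an upper interval. By continuity of measure,
$$
\omega_y\{(g,x):N(y,L_g(x))\le t\}\le t. \tag{7}
$$

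Let $g$ be null under $\theta$. Then $\ell_\theta(x)=\ell_\theta(y)$ whenever $x$ and $y$ differ only on $A_g$. The symmetry of $\nu(dx)K_g(x,dy)$ gives
$$
u_g\,\mathbb E_\theta c_g(X)=\int\nu(dy)\,\ell_\theta(y)\int\omega_y(g,dx)\,\mathbf 1\{N(y,L_g(x))\le t\}.
$$
Sum over the null groups, enlarge the sum on the right to all groups, and apply (7). ∎

### 6.2 Proof of Lemma 2

Define $L_h^0$ and $L_{gh}$ like $L_h$, with the indicators $\mathbf 1\{h\notin S_\theta\}$ and $\mathbf 1\{g,h\in S_\theta\}$ respectively. Then $L=L_h+L_h^0$, and $L_h^0$ does not depend on $x_{A_h}$. Almost surely $0<L(X)<\infty$. We prove (b) first.

**Step 1: a pointwise bound.** Let $O_h=\{z:L_h(z)\ge(q/2)L_h^0(z)\}$, and set
$$
T(\theta,x)=\frac{\lambda\Delta}{1-\lambda}+\lambda\sum_{h\in S_\theta}u_h\phi_h(x)+\sum_{h\notin S_\theta}u_h\phi_h(x)K_h(x,O_h).
$$
Fix $\theta$, $x$ and $g\in D$, so that $L_g(x)\ge qL(x)$. Let $y$ differ from $x$ only on $A_g$. We divide the terms of $N(y,L_g(x))$ into three classes.

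*Neighbors of $g$.* Each contributes at most $u_h\lambda/(1-\lambda)$, for a total of at most $\lambda\Delta/(1-\lambda)$.

*Non-null groups separated from $g$.* Here $\phi_h(y)=\phi_h(x)$, so each contributes at most $\lambda u_h\phi_h(x)$.

*Null groups separated from $g$.* Again $\phi_h(y)=\phi_h(x)$. By separation, we may draw $x'\sim K_h(y,\cdot)$ and $z\sim K_h(x,\cdot)$ with the same new block on $A_h$. The four data sets agree outside $A_g\cup A_h$, and are related as follows.

| | original block on $A_h$ | new block on $A_h$ |
|---|---|---|
| original block on $A_g$ | $x$ | $z$ |
| new block on $A_g$ | $y$ | $x'$ |

A configuration in which $g$ is null has the same likelihood at $x'$ and $z$. One in which $h$ is null has the same likelihood at $x$ and $z$. Consequently,
$$
L_h(x')\le L_h(z)+L_{gh}(x'),\qquad L(x)\ge L_h^0(x)=L_h^0(z). \tag{8}
$$
If $L_h(x')\ge qL(x)$, then one of $L_h(z)$ and $L_{gh}(x')$ is at least $qL(x)/2$. Hence
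$$
\mathbf 1\{L_h(x')\ge L_g(x)\}\le\mathbf 1\{z\in O_h\}+\frac{2L_{gh}(x')}{qL(x)}.
$$

Adding the three classes gives
$$
N(y,L_g(x))\le T(\theta,x)+E_g(x,y), \tag{9}
$$
where
$$
E_g(x,y)=\frac2{qL(x)}\sum_{h\text{ separated from }g}u_h\phi_h(y)\int K_h(y,dx')\,L_{gh}(x').
$$
Define
$$
W=\sum_gu_g\,\mathbf 1\{P_g(X)\le\lambda\}\int K_g(X,dy)\,\phi_g(y)\,E_g(X,y).
$$
On $\{T\le t/2\}$, the inequality $N(y,L_g(X))>t$ forces $E_g(X,y)>t/2$. Markov's inequality under the probability measure $\phi_g(y)K_g(X,dy)$ then gives $\sum_{g\in D}u_g(1-c_g)\le2W/t$.

**Step 2: the mean of $T$.** If $h\in S_\theta$, then $\mathbb E_\theta\phi_h(X)\le b$. If $h\notin S_\theta$, the conditional law of $X$ given its coordinates outside $A_h$ is $K_h(X,\cdot)$. Under this law, $\phi_h$ has mean one and $K_h(\cdot,O_h)$ is constant. Thus
$$
\mathbb E_\theta\big[\phi_h(X)K_h(X,O_h)\big]=\Pr\nolimits_\theta\{X\in O_h\}.
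$$
Summing over $h$ and averaging over the prior gives $\mathbb ET\le e_0+V(q/2)$.

**Step 3: the mean of $W$.** The marginal density $L$ of $X$ cancels the denominator of $E_g$. A separated pair $(g,h)$ therefore contributes at most $2u_gu_h/q$ times
$$
\int\nu(dx)K_g(x,dy)K_h(y,dx')\ \mathbf 1\{P_g(x)\le\lambda\}\,\phi_g(y)\,\phi_h(y)\,L_{gh}(x').
$$
Reverse the kernel $K_g$ and integrate out $x$, which produces a factor $\lambda$. By separation, $\phi_g(y)=\phi_g(x')$. Next reverse $K_h$ and integrate out $y$, which removes $\phi_h(y)$. What remains is
$$
\lambda\int\phi_g\,L_{gh}\,d\nu=\lambda\int\mathbf 1\{g,h\in S_\theta\}\,\mathbb E_\theta\phi_g(X)\,\Pi(d\theta)\le\lambda b\,\Pr\{g,h\in S\}.
$$
Summing over $g$ and $h$ proves (b).

**Statement (a).** In a monotone layer, only points with $y_g>\lambda\ge x_g$ contribute to (2). Then $x'$ and $z$ differ only in that $x'_g>z_g$, so $L_h(x')\le L_h(z)$. By the second part of (8), the inequality $L_h(x')\ge L_g(x)$ now implies $L_h(z)\ge qL_h^0(z)$. Hence (9) holds with $E_g=0$ and with $q$ in place of $q/2$ in $O_h$. Step 2 completes the proof. ∎

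### 6.3 Proof of Lemma 3

Let $d(w)=\int_0^1(w-f)_+$, and let $w$ be the largest number in $(0,1/2]$ with $d(w)\le1/s$. Put
$$
I=\int_0^1\min\{w,f\}=w-d(w).
$$

**Step 1: $I\le9(\alpha+\beta)$.** We compare two ways of independently generating the coordinates in $S$, each together with a mark. In both, the coordinates outside $S$ are uniform.

* In the first, a coordinate is marked with subdensity $\min\{w,f\}$ and unmarked with subdensity $(f-w)_+$. The data follow the configuration $S$, and each coordinate in $S$ is marked with probability $I$.

* In the second, the two subdensities are $w$ and $(1-w)(f-w)_+/(1-w+d(w))$. Given the marks, this is a configuration in which all marked coordinates are null.

For each coordinate, the second law is at least $(1+2/s)^{-1}$ times the first. The second joint law is therefore at least $e^{-2}$ times the first. Let $U$ be the marked set. FDR control under the second law implies that, under the first,
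$$
\mathbb E\,\frac{|R\cap U|}{|R|}\le e^2\alpha .
$$
By (4), we also have $|R\cap U|/|R|\ge|U|/s-\operatorname{err}(R,S)$. Taking expectations gives $I\le e^2\alpha+\alpha+\beta\le9(\alpha+\beta)$.

**Step 2: $\psi\le6I$.** Let $\lambda>0$ be the length of the interval $\{f\ge w\}$, so that $I=w\lambda+1-F(\lambda)$. If $\lambda<1$, then
$$
\frac{1-F(\lambda)}{1-\lambda}\le\min\Big\{w,\frac I{1-\lambda}\Big\}\le\min\Big\{\frac I\lambda,\frac I{1-\lambda}\Big\}\le2I .
$$
There are three cases.

* If $w<1/2$, then $1/s=d(w)\le w(1-\lambda)$. Hence $\lambda<1$ and $\lambda/((1-\lambda)s)\le w\lambda\le I$.
* If $w=1/2$ and $\lambda<1/2$, then $\lambda/((1-\lambda)s)\le2\lambda\le4I$.
* If $w=1/2$ and $\lambda\ge1/2$, then $I\ge1/4\ge\psi/4$.

In every case $\psi\le6I\le54(\alpha+\beta)$. ∎

## 7. Proof of Proposition 1

**Statement (a).** Take the array of Section 2 with $\gamma=4\alpha$ and $\lambda=\varepsilon$, and add an extra row. With probability $w=\rho_0/\gamma$, the signal row is uniform among the $B$ original rows. Otherwise it is the extra row. Then $b=0$, and $\kappa\to0$ as $B\to\infty$.

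Let the base rule select the extra row if it is full, and the first full row otherwise. It errs only if the signal row is an original row and some other row is full. Hence $\rho\le w\gamma=\rho_0$.

Let $Q$ be the number of full original rows. Given that the signal row is an original row, the data have density $Q/\gamma$. Under the global null, FDR control means that $\Pr_\nu\{R\neq\emptyset\}\le\alpha$. The conditional probability of making any rejection is therefore
$$
\frac{\mathbb E_\nu[Q\,\mathbf 1\{R\ne\emptyset\}]}\gamma\le\frac{\alpha+\mathbb E_\nu\binom Q2}\gamma\le\frac\alpha\gamma+\frac\gamma2\le\frac12 .
$$
Thus $\mathrm{FNR}\ge w/2=\rho_0/(8\alpha)$.

**Statement (b).** Choose $\varepsilon$ with $n\varepsilon/(1-\varepsilon)=4\alpha$. Let $\nu$ be the uniform law conditioned on at most one coordinate lying in $[0,\varepsilon]$. Let $P_i$ be the conditional distribution function of $X_i$ under $\nu$, evaluated at $X_i$. The prior picks $i$ uniformly and sets $\ell_\theta(x)\propto\mathbf 1\{x_i\le\varepsilon\}$.

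The signal is always identified by its small coordinate. With $\lambda=\varepsilon$, we have $\rho=b=0$, and $\Delta\le n$ gives $\kappa\le4\alpha$. The marginal law of the data is $\nu$ conditioned on an event of probability $4\alpha/(1+4\alpha)\ge2\alpha$. A procedure that is valid under $\nu$ therefore makes a rejection with prior probability at most $1/2$.

**Statement (c).** Take the array of Section 2 with $s\to\infty$, $\varepsilon=s^{-2}$ and $B=\lfloor1/(s\varepsilon^s)\rfloor$. The true row is the only full one with probability at least $1-1/s$. Also, $\varepsilon\le\alpha/s$ for large $s$, which gives the claim about Bonferroni's test.

Call a row *almost full* if exactly one entry exceeds $\varepsilon$, and *deficient* if at least two do. We generate a mixture of configurations by treating the rows independently.

* With probability $\tau$, one uniformly chosen entry is null, and the others are non-null and uniform on $[0,\varepsilon]$.
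* Otherwise, all entries are non-null, with the uniform law conditioned on being deficient.

Choose $\tau$ so that
$$
\frac{\tau(1-\varepsilon)}{1-\tau}=\frac{\nu(\text{almost full})}{\nu(\text{deficient})}.
$$
Given whether or not it is full, a row then has the same law as under $\nu$. Moreover, $\tau\sim s\varepsilon^{s-1}$, so $B\tau\varepsilon\to1$. The mixture thus has exactly one full row with probability tending to $1/e$.

Conditionally on exactly one full row, the data have the same law under the mixture as under the prior. Under the prior that row is $S$, whereas under the mixture it contains a null. Familywise error control bounds the conditional probability of rejecting the whole row by $e\alpha+o(1)$. ∎

## 8. Discussion and extensions

**Procedures based on working models.** Sun and Cai [17] derived optimal rules for a correctly specified hidden Markov model. AdaPT [10], STAR [11] and PLIS [19] retain finite-sample FDR control when a working model is wrong, so validity with an arbitrary model is not itself new. What Theorem 1 adds is a nonasymptotic power guarantee for every prior. The question of matching Bayesian power with frequentist FDR control was also studied by Ahn, Lin and Mei [3], asymptotically and for Bayesian linear models. The results of [1, 6] concern unstructured sparse sequences, and general classes of supports were studied for global testing in [2]. We know of no earlier counterpart of Theorem 2 for arbitrary classes.

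**Optimality and closure.** Optimal procedures under strong error control can be expressed as infinite-dimensional programs [14], and a recent variant also imposes posterior validity [20]. The e-closure principle [18] describes all valid procedures. These characterizations do not by themselves compare the best valid power with the Bayes risk.

**Ingredients.** The count (1) comes from [12], which builds on [16] and on the conditional calibration of Fithian and Lei [7]. Allocating a false discovery budget by likelihood goes back to Spjøtvoll [15]. The steps specific to this paper are the certificate (2), with its unnormalized scores, and the comparison in Lemma 2.

**Limitations.** We require an exactly known null law, so the super-uniform and unknown-dependence settings of [13] are not covered. Our constants are large and unoptimized. Theorem 1(b) is informative only when the Bayes risk is small compared with the target level, although Lemma 2 applies more widely. We make no claim of computational efficiency, since the scores $L_g$ can be as hard to compute as the posterior. Finally, we do not know whether the factor $J$, or the second power of $\alpha$ outside monotone layers, is necessary.
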